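\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\mset}[1]{\{\!\{#1\}\!\}}
\newcommand{\Pol}{\textsc{Polaris}}

\title{Sorting Endpoints: A Short Proof of Swap Connectivity\\
for Multigraphs with Prescribed Color Assortativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem underlying \Pol, the network null model of
Preti, Riondato, Gionis, and De Francisci Morales. The theorem states that any
two colored multigraphs with the same degree sequence and the same Joint Color
Matrix (JCM) are connected by double edge swaps that preserve the JCM. The proof
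writes both multigraphs as lists of endpoints and sorts one list into the other.
It needs no classification of swaps and no earlier connectivity theorem.

The same argument gives a tight bound on the number of swaps. We also give short
derivations of the aperiodicity criterion and of the Metropolis-Hastings ratios
of the two \Pol\ samplers, correcting a factor of two in the pseudocode of one
of them.
\end{abstract}

\section{Introduction}

In a polarized social network, most interactions take place among people on the
same side of a debate. To decide whether another feature of the network is just
a consequence of this division, one compares the network with random ones that
are divided in the same way.

Preti et al.~\cite{polaris} proposed a null model for this purpose. Sides are
represented by vertex colors. The ensemble consists of the multigraphs that have
the observed degrees and the observed \emph{Joint Color Matrix} (JCM), which
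records how many edges join each pair of colors. Their samplers explore the
ensemble by swapping the endpoints of two edges at a time. Both rely on the
theorem that JCM-preserving swaps connect the whole
ensemble~\cite[Thm.~4.3]{polaris}. Its proof first adjusts the number of
neighbors that each vertex has in each color. It then splits the multigraph into
pieces and applies two classical connectivity theorems to them.

Our main contribution is a one-paragraph, self-contained proof of this theorem
(Theorem~\ref{thm:connect}). We write the edges of a multigraph one after the
other, obtaining a list of vertices. Equal JCMs let us give two such lists the
same color in each position. Equal degrees make each list a rearrangement of the
other. Selection sort then supplies the swaps, as Figure~\ref{fig:example}
shows.

\begin{figure}[t]
\centering
\begin{tabular}{l cc|cc|cc}
\toprule
color & red & red & red & blue & red & blue\\
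\midrule
$G$ & \underline{1} & 2 & \underline{3} & 4 & 1 & 5\\
    & 3 & \underline{2} & 1 & 4 & \underline{1} & 5\\
    & 3 & 1 & 1 & \underline{4} & 2 & \underline{5}\\
$H$ & 3 & 1 & 1 & 5 & 2 & 4\\
\bottomrule
\end{tabular}
\caption{Sorting $G$ into $H$. Vertices 1, 2, 3 are red and vertices 4, 5 are
blue. Each row lists three edges. Exchanging the underlined entries gives the
next row.}
\label{fig:example}
\end{figure}

For completeness, we also treat the other three theorems of~\cite{polaris},
which concern aperiodicity and stationary distributions. The proof of
Theorem~\ref{thm:connect} does not depend on that material.

\section{Related Work}

That double edge swaps connect the multigraphs with a given degree sequence is
classical; see the survey by Fosdick et al.~\cite{fosdick}. Treating edge
endpoints as the basic objects is the idea of the \emph{configuration
model}~\cite{bollobas}, and the encoding of a multigraph by a sequence of
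vertices is standard~\cite{jklp}. Sorting such sequences is also a familiar way
to obtain quadratic generators of toric ideals~\cite[Ch.~14]{sturmfels}.

The multigraphs with given degrees and JCM form the support of the
\emph{microcanonical degree-corrected stochastic block model}~\cite{peixoto}.
Their connectivity was also proved by Almendra-Hern\'andez, De Loera, and
Petrovi\'c~\cite{adp}, in the algebraic setting of \emph{Markov bases}. That
work contains further algebraic results that we do not recover. It also shows
that, when only simple graphs are allowed, the size of the necessary moves grows
with the number of colors.

The closest precedent for our argument is due to Stanton and
Pinar~\cite[Sects.~3 and~5]{stanton}. They study the \emph{joint degree matrix},
the special case in which the color of a vertex is its degree. They represent a
multigraph by perfect matchings between labeled vertex stubs and labeled edge
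ends, one matching for each degree. Connectivity for multigraphs then follows
from the known connectivity of the perfect matchings of a complete bipartite
graph. The idea of keeping the edge ends in place and permuting what is attached
to them is thus already in their work, and our lists are their configurations
with the stub labels erased. What we add is that the idea works for arbitrary
colorings, where it replaces the entire argument of~\cite{polaris}, and that
neither the matchings nor the quoted result is needed.

\section{Preliminaries}

We follow the notation of~\cite{polaris}, with double braces for multisets.

\begin{definition}[Colored Multigraph]
A \emph{colored multigraph} $G=(V,E,\Lab,\lambda)$ consists of a finite vertex
set $V$, a finite multiset $E$ of unordered pairs of vertices, and a coloring
$\lambda\colon V\to\Lab$.
\end{definition}

Self-loops are allowed, and each adds two to the degree $d_G(v)$ of its
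vertex~$v$. Two edges are \emph{distinct} if they are different members of $E$,
even when they have the same endpoints. We write $\omega_G(e)$ for the
multiplicity of $e$ in $E$.

\begin{definition}[JCM]
The \emph{type} of an edge $(u,w)$ is $\mset{\lambda(u),\lambda(w)}$. The entry
$J_G[\ell,r]$ of the \emph{Joint Color Matrix} of $G$ is the number of edges of
type $\mset{\ell,r}$.
\end{definition}

\subsection{The Null Model and Its Swaps}

Fix an observed multigraph with $m$ edges. Let $\Z$ be the set of multigraphs
with the same vertices, coloring, degree of each vertex, and JCM as the observed
one.

\begin{definition}[DES and JDES]
A \emph{Double Edge Swap} (DES) replaces two distinct edges $(u,w),(v,z)$ by
$(u,z),(v,w)$. The four vertices need not be different. A DES that leaves the
JCM unchanged is a \emph{JDES}.
\end{definition}

Since edges are unordered, each pair of distinct edges has two DESs, the other
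one producing $(u,v),(w,z)$. The \emph{state graph} has vertex set $\Z$ and an
arc from $G$ to $H$ whenever a JDES turns $G$ into $H$, where $H=G$ is allowed.
It is \emph{aperiodic} if the lengths of its closed walks have greatest common
divisor one.

\subsection{Markov Chain Monte Carlo Methods}\label{sec:mcmc}

Let $\pi$ be a positive probability distribution on $\Z$. From a state $G$, a
\emph{Metropolis-Hastings} chain proposes $H$ with some probability $\xi_G(H)$
and accepts it with probability $\min\{1,\rho\,\pi(H)/\pi(G)\}$, where
$\rho=\xi_H(G)/\xi_G(H)$. Under $\pi$, the probability flow from $G$ to $H\ne G$
is then $\min\{\pi(G)\xi_G(H),\,\pi(H)\xi_H(G)\}$. This expression is symmetric
in $G$ and $H$, so $\pi$ is stationary.

\section{A List Representation for Vertex-Colored Graphs}

\begin{definition}[Listing]
A \emph{listing} of $G\in\Z$ is a sequence of vertices $x=(x_1,\dots,x_{2m})$
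such that the edge multiset of $G$ is
$\mset{(x_1,x_2),(x_3,x_4),\dots,(x_{2m-1},x_{2m})}$.
\end{definition}

The edges may be listed in any order, and each in either direction. A vertex $v$
occurs exactly $d_G(v)$ times in every listing.

\begin{fact}\label{fact:exchange}
Exchanging two entries of the same color in a listing performs a JDES if they
belong to distinct edges, and leaves the multigraph unchanged otherwise.
\end{fact}

Indeed, an exchange within an edge only reverses the way that edge is written.
An exchange between distinct edges is a DES by definition. It preserves the JCM
because every position keeps its color.

\subsection{Strong Connectivity and Aperiodicity via Listings}

\begin{theorem}[{\cite[Thm.~4.3]{polaris}}]\label{thm:connect}
For all $G,H\in\Z$, some sequence of JDESs transforms $G$ into $H$.
\end{theorem}

\begin{proof}
Since $G$ and $H$ have the same number of edges of each type, they have listings
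$x$ and $y$ with
\begin{equation}\label{eq:aligned}
  \lambda(x_p)=\lambda(y_p)\qquad\text{for every position } p.
\end{equation}
Since they have the same degrees, $x$ is a rearrangement of $y$. If $x\neq y$,
let $i$ be the first position where they differ. Then $(x_i,\dots,x_{2m})$ is a
rearrangement of $(y_i,\dots,y_{2m})$, so $x_j=y_i$ for some $j>i$. Exchange
$x_i$ and $x_j$. As $\lambda(x_j)=\lambda(y_i)=\lambda(x_i)$, this performs a
JDES or leaves the multigraph unchanged (Fact~\ref{fact:exchange}). The new $x$
is still a rearrangement of $y$ satisfying~\eqref{eq:aligned}, and it agrees
with $y$ in the first $i$ positions. Repeating this step, we reach $x=y$.
\end{proof}

Counting the steps gives a bound on the diameter of the state graph.

\begin{corollary}\label{cor:diameter}
Let $k$ be the number of colors carried by non-isolated vertices. Any $G\in\Z$
can be transformed into any $H\in\Z$ by at most $2m-k$ JDESs. Some pair requires
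this many whenever all degrees are one, every edge joins two different colors,
and no two edges have the same type.
\end{corollary}

The proofs of this corollary and of the remaining statements are in
Appendix~\ref{ax:proofs}.

\begin{theorem}[{\cite[Thm.~4.4]{polaris}}]\label{thm:aperiodic}
The state graph is aperiodic if some $G\in\Z$ has distinct edges $(u,w),(v,z)$
such that (a)~$u=v$, or (b)~$\lambda(u)=\lambda(w)=\lambda(v)$.
\end{theorem}

These two conditions cover all the hypotheses of the original statement.
Condition~(a) covers its Cases 1, 2B--2D, and 3B--3E, as well as its second
hypothesis. Condition~(b) covers Cases 2A, 3A, and 4C (four vertices, at least
three of one color). The proof exhibits a self-loop under~(a), and closed walks
of lengths two and three under~(b).

\subsection{The acceptance ratios of the two samplers}\label{sec:samplers}

Assume $|\Z|>1$. The proposals made by Algorithms~1 and~2 of~\cite{polaris} can
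be described as follows, with all choices uniform.
\begin{itemize}
\item \Pol-B chooses a pair of distinct edges and one of its two DESs. It starts
over until this DES is a JDES, and proposes the result.
\item \Pol-C chooses a color $\ell$, then a pair of distinct edges that both
have an endpoint of color $\ell$. It proposes one of the multigraphs $H\neq G$
obtainable by a JDES on this pair. If there is no such pair or no such $H$, it
stays at $G$.
\end{itemize}
For a pair of edges $P=\mset{e,f}$, the number of ways to select $P$ in $G$ is
\[
  N_G(P)=
  \begin{cases}
    \omega_G(e)\,\omega_G(f) & \text{if } e\neq f,\\[2pt]
    \binom{\omega_G(e)}{2} & \text{if } e=f,
  \end{cases}
\]
where $e=f$ means that the two edges have the same endpoints. Let $t(P)=2$ if
$P$ contains a self-loop, and $t(P)=1$ otherwise.

\begin{theorem}\label{thm:ratios}
Suppose that a JDES turns $G\in\Z$ into $H\neq G$ by replacing the pair $P$ with
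the pair $Q$. For \Pol-B and \Pol-C respectively, $\xi_H(G)/\xi_G(H)$ equals
\[
  \rho_{\mathrm B}=\frac{t(Q)\,N_H(Q)}{t(P)\,N_G(P)}
  \qquad\text{and}\qquad
  \rho_{\mathrm C}=\frac{N_H(Q)}{N_G(P)}.
\]
With these values of $\rho$, both chains are irreducible and have unique
stationary distribution $\pi$.
\end{theorem}

The proof shows that all other factors in the proposal probabilities are the
same in the two directions.

The value $\rho_{\mathrm B}$ agrees with every branch of Algorithm~1
of~\cite{polaris}, so we recover Theorem~4.5 of that paper. The value
$\rho_{\mathrm C}$ agrees with Algorithm~2 except for the swap
$(u,u),(v,v)\to(u,v),(u,v)$ and its inverse (Cases 2A and 2B). There, the
pseudocode in the arXiv version uses $2\rho_{\mathrm C}$ and
$\rho_{\mathrm C}/2$, respectively. Appendix~\ref{ax:example} shows that those
values can give the wrong stationary distribution. Theorem~4.6
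of~\cite{polaris} holds once they are replaced by $\rho_{\mathrm C}$.

\section{Comparison with Earlier Proofs}

The proof of Theorem~\ref{thm:connect} in~\cite{polaris} has four parts:
\begin{enumerate}
\item a potential-function argument that gives every vertex the same number of
neighbors of each color as it has in $H$;
\item a decomposition of the multigraph into one subgraph for each edge type;
\item an appeal to the swap connectivity of uncolored multigraphs;
\item an appeal to the swap connectivity of bipartite multigraphs.
\end{enumerate}
It recognizes its swaps as JDESs through a classification with fourteen cases.

Our proof uses none of these, and rests only on Fact~\ref{fact:exchange}. The
results invoked in the last two parts come out as special cases: take a single
color, or take two colors and a JCM with zero diagonal.

Compared with~\cite{stanton}, the proof covers every coloring and needs no
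auxiliary matching space. Compared with~\cite{adp}, it needs no algebraic
framework. We did not have the full text of~\cite{adp} at hand, and do not offer
a step-by-step comparison with it.

\section{Conclusion}

When a colored multigraph is written as a list of endpoints, the JCM fixes the
color of each position, and the degrees fix how often each vertex appears.
Connectivity of the ensemble is then the fact that a list can be sorted by
exchanges. The argument depends on self-loops and parallel edges being allowed,
since an exchange may create either.

\appendix
\section{Supplementary Material}

\subsection{Remaining Proofs}\label{ax:proofs}

We will use the following converse of Fact~\ref{fact:exchange}.

\begin{fact}\label{fact:converse}
Every JDES is an exchange of two endpoints of the same color.
\end{fact}

\begin{proof}
The DES $(u,w),(v,z)\to(u,z),(v,w)$ can be performed by exchanging $w$ with $z$,
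and also by exchanging $u$ with $v$. If it preserves the JCM, then $(u,w)$ has
the type of $(u,z)$ or that of $(v,w)$. Hence $\lambda(w)=\lambda(z)$ or
$\lambda(u)=\lambda(v)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diameter}]
In the proof of Theorem~\ref{thm:connect}, each position plays the role of $i$
at most once. The last position of a color never does, because the position
$j>i$ has the same color as $i$. So there are at most $2m-k$ exchanges.

Now assume the additional hypotheses, and fix a listing $x$ of some $G\in\Z$.
Its entries are all different. Each member of $\Z$ has exactly one listing with
the same sequence of colors as $x$, since the colors of an edge determine its
place and its direction. By Fact~\ref{fact:converse}, a JDES changes this
listing by one transposition. Shift the entries of each color in $x$ cyclically
by one place. The result is a listing of some $H\in\Z$, and it differs from $x$
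by a permutation of $2m$ positions with $k$ cycles. The identity has $2m$
cycles, and a transposition changes the number of cycles by one. So at least
$2m-k$ JDESs are needed to reach $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aperiodic}]
Under~(a), exchanging $u$ and $v$ is a JDES from $G$ to itself. Under~(b),
Fact~\ref{fact:exchange} shows that each step of
\[
  (u,w),(v,z)\;\to\;(v,w),(u,z)\;\to\;(v,u),(w,z)\;\to\;(w,u),(v,z)
\]
is a JDES, whether or not some of the vertices coincide. This is a closed walk
of length three, the one used in~\cite{polaris} for Case~4C. Its first step
followed by the inverse step is a closed walk of length two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratios}]
The pairs $P$ and $Q$ are different pairings of the same multiset of four
endpoints. One edge of such a pairing determines the other, so $P$ and $Q$ have
no edge in common. Hence $P$ is the multiset difference between the edges of $G$
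and those of $H$, and is determined by $G$ and $H$. A sampler can therefore
propose $H$ only after selecting one of the $N_G(P)$ copies of $P$.

\smallskip\noindent\textbf{\Pol-B.}
The two DESs on $(u,w),(v,z)$ have the same result exactly when $u=w$ or $v=z$.
Thus $t(P)$ of the two DESs on $P$ produce $Q$, and
\[
  \xi_G(H)=t(P)\,N_G(P)/K,
\]
where $K$ counts the choices of a pair of distinct edges and one of its two DESs
that give a JDES. The contribution of a pair to $K$ depends only on the types of
its two edges. So $K$ is determined by the JCM, and it cancels in the ratio.

\smallskip\noindent\textbf{\Pol-C.}
The number $m_\ell=\sum_r J_G[\ell,r]$ of edges with an endpoint of color $\ell$
is constant on $\Z$. Each copy of $P$ is selected with probability
\[
  c(P)=\frac1{|\Lab|}\sum_{\ell}\binom{m_\ell}{2}^{-1},
\]
where $\ell$ ranges over the colors present in both edges of $P$. By
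Fact~\ref{fact:converse}, $c(P)>0$. Let $S(P)$ be the set of edge pairs that
have the same multiset of endpoints and the same multiset of types as $P$. Four
endpoints can be paired only as in $P$ or as in one of its two DESs. So the
sampler chooses the replacement for $P$ uniformly from $S(P)\setminus\{P\}$, and
\[
  \xi_G(H)=\frac{c(P)\,N_G(P)}{|S(P)|-1}.
\]
As $P$ and $Q$ have the same endpoints and the same types, $c(P)=c(Q)$ and
$S(P)=S(Q)$. These factors cancel in the ratio.

\smallskip
By Section~\ref{sec:mcmc}, $\pi$ is stationary for both chains. Every JDES that
changes the multigraph is proposed and accepted with positive probability. So
both chains are irreducible by Theorem~\ref{thm:connect}, and their stationary
distribution is unique.
\end{proof}

\subsection{The Factor of Two in \Pol-C}\label{ax:example}

Take red vertices $u,v$ and a blue vertex $b$. Let $G$ have edges
$(u,u),(v,v),(b,b),(b,b)$, and let $H$ have edges $(u,v),(u,v),(b,b),(b,b)$.
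Then $\Z=\{G,H\}$. Let $\pi$ be uniform.

From either state, \Pol-C proposes the other exactly when it draws the color
red, which has probability $1/2$. The pseudocode in~\cite[Algorithm~2]{polaris}
sets $\rho=2$ at $G$ and $\rho=1/2$ at $H$. The chain therefore moves from $G$
to $H$ with probability $1/2$, and from $H$ to $G$ with probability $1/4$. Its
stationary distribution is $(1/3,2/3)$. Theorem~\ref{thm:ratios} gives
$\rho_{\mathrm C}=1$ in both directions, which yields the uniform distribution.
This example concerns the pseudocode; we have not examined the accompanying
software.

\end{document}
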